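# The Approximation Threshold of Subgroup Discovery at Every Support Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgroup discovery looks for a part of the population, of at least a prescribed size, in which a target variable is distributed as unusually as possible. Recent work reduces this task to a finite selection problem, shows that solving it exactly is NP-hard, and applies a greedy heuristic. How close an efficient algorithm can come to the optimum has been unknown. We answer this question at every support threshold $\alpha\in(0,1)$ in terms of the Gaussian quantity

$$\rho(\alpha)=\frac{\varphi(\Phi^{-1}(\alpha))^2}{\alpha(1-\alpha)}.$$

For the $\chi^2$ divergence, we achieve the ratio $\rho(\alpha)-\varepsilon$ in randomized polynomial time and prove that $\rho(\alpha)+\varepsilon$ is NP-hard. For the Kullback–Leibler (KL) divergence, the same hardness holds and we achieve $\rho(\alpha)/2-\varepsilon$. The factor of two disappears in the limit of weak effects. Thus the best attainable ratio for small subgroups is $\Theta(\alpha\log(1/\alpha))$. We also prove that support-weighted scores admit no constant-factor approximation valid for all thresholds. None of the hardness results uses the Unique Games or Small-Set Expansion conjectures.

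## 1 Introduction

Subgroup discovery asks for a region of the feature space in which a target variable behaves differently from the population as a whole [2]. A hospital, for instance, may look for the patients with the most unusual recovery times, and may insist that they make up at least 5% of its records.

Formally, let $(X,Y)\sim P$. Among all sets $Q$ with support $P(X\in Q)\ge\alpha$, we want one that maximizes a divergence between $P(Y\mid X\in Q)$ and $P(Y)$. Varying $\alpha$ traces the deviation-support Pareto front.

**The cost of a support constraint.** Yang et al. [1] study this problem when the feature space splits into *atoms*, on each of which $P(Y\mid X)$ is constant. Without a support constraint, the best single atom is optimal. With one, they show that some optimum consists of whole atoms and at most one fractional atom. One must then find many atoms whose deviations reinforce each other, and there are exponentially many candidates.

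**Existing methods offer speed or guarantees, but not both.** Exhaustive search with pruning [5] is exact but takes exponential time in the worst case. Greedy, beam and gradient-based methods [1, 3, 4] come with no bound on the deviation they miss.

**Research gap.** NP-hardness of exact optimization leaves open whether one can efficiently recover 99% of the optimal deviation, or no fixed fraction of it. We ask: *for a given minimum support $\alpha$, what fraction of the optimal deviation can a polynomial-time algorithm guarantee?*

**Our approach.** The number $\rho(\alpha)$ is the squared correlation between a Gaussian variable and the indicator of its top $\alpha$ fraction. Our algorithm builds a Gaussian score on the atoms and thresholds it, at a cost governed by this correlation. For the converse, we show that it is NP-hard to tell whether a linear space of scores contains the centered indicator of a subgroup, or contains only scores whose upper-tail averages are essentially no larger than a Gaussian's.

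**Contributions.**

- We give, to our knowledge, the first polynomial-time algorithm for this problem whose guarantee is independent of the numbers of atoms and target values (Theorem 3.2).
- We prove NP-hardness of exceeding $\rho(\alpha)$ at every support level (Theorem 3.3). This determines the approximation threshold exactly for $\chi^2$ and within a factor of two for KL (Corollary 3.4).
- We show that the difficulty survives two natural remedies: lowering the required support, and moving the support into the score (Theorems 3.3 and 3.5).

## 2 Related work

The closest work is that of Yang et al. [1], whose model we adopt. Their hardness proof reduces from Subset-Sum and gives no constant approximation gap. Bach [6] proves NP-hardness of subgroup discovery under constraints on the description. For the related information bottleneck, Bruno and Vaccaro [7] prove hardness with additive errors that shrink with the alphabet size.

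Our results extend a classical theorem on quadratic optimization. A positive semidefinite form can be maximized over the cube within $2/\pi=\rho(1/2)$ [8, 9], and Briët, Regev and Saket [10] showed that improving this is NP-hard. Cardinality constraints are a known obstacle to such tight results. For example, the $\Theta(\alpha\log(1/\alpha))$ threshold of Ghoshal and Lee [11] for the densest subgraph on an $\alpha$ fraction of the vertices assumes the Small-Set Expansion Hypothesis.

Our algorithm uses a Lovász–Schrijver relaxation [14], the conditioning method of [12, 13], and the bias-preserving rounding of Raghavendra and Tan [13]. Modifying the biases before rounding goes back to Austrin, Benabbas and Georgiou [15]. The new ingredient is a random choice between two roundings, which attains $\rho(\alpha)$ for every $\alpha$. The KL analysis adapts the exponential test functions used for transport-entropy inequalities [16].

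Our reduction starts from the Label Cover subspace of [10, 17], and Lemma B.1 is their decoding argument with vector-valued entries. Two other devices have recent precedents. Bhattiprolu [18] subsamples at many scales to detect sparse vectors, and Peregudin [19] uses tensor copies in which one random copy is shared. We combine these with a label-dependent choice of samples. This bounds almost all local norms while keeping the intended solution exactly Boolean, which is what the sharp constant requires.

## 3 Theory

We use the partition-based model of [1], with $m$ divisible atoms and $k$ target values. For a numeric target, the values are the bins of a common histogram grid. An *instance* is a rational probability table $P(i,y)$ with positive marginals $\pi_i$ and $P(y)$. The table is otherwise arbitrary.

A subgroup is described by $q\in[0,1]^m$, where $q_i$ is the included fraction of atom $i$. Its support is $\langle\pi,q\rangle$. Its likelihood ratio and deviation are

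$$w_y(q)=\frac{P(y\mid Q)}{P(y)}=\frac{\sum_iP(i\mid y)q_i}{\langle\pi,q\rangle},\qquad d(q)=\sum_yP(y)f(w_y(q)).$$

The choice $f(w)=w\ln w-w+1$ gives the KL divergence $d_{\rm KL}$. The choice $f(w)=(w-1)^2$ gives Pearson's $\chi^2$ divergence $d_\chi$.

**Definition 3.1 (Pareto Front and Weak Effects).** For either measure, let

$$\mathrm{OPT}(\alpha)=\max\{d(q):\langle\pi,q\rangle\ge\alpha\}.$$

For $\delta\in(0,1)$, an instance is *$\delta$-weak* if $|P(y\mid i)/P(y)-1|\le\delta$ for all $i,y$.

Scaling $q$ down does not change $d(q)$, so the optimum is attained at support exactly $\alpha$. On $\delta$-weak instances, Taylor's theorem gives

$$\frac{d_\chi(q)}{2(1+\delta)}\le d_{\rm KL}(q)\le\frac{d_\chi(q)}{2(1-\delta)}.\tag{1}$$

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put

$$t_\alpha=\Phi^{-1}(1-\alpha),\qquad I(\alpha)=\varphi(t_\alpha),\qquad\sigma(\alpha)=\sqrt{\alpha(1-\alpha)},$$

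with $I(0)=I(1)=0$. Then $\rho=I^2/\sigma^2$ is symmetric about $1/2$, and $\rho(\alpha)\sim2\alpha\ln(1/\alpha)$ as $\alpha\to0$.

| $\alpha$ | 0.01 | 0.05 | 0.10 | 0.20 | 0.30 | 0.50 |
|---|---|---|---|---|---|---|
| $\rho(\alpha)$ | 0.072 | 0.224 | 0.342 | 0.490 | 0.576 | 0.637 |

**What can be achieved.** Our first theorem holds for every instance. Section 4 describes the algorithm, and Appendix A gives the proof.

**Theorem 3.2 (Approximation at Every Support Threshold).** *Fix a rational $\alpha\in(0,1)$ and $\varepsilon>0$. For each of the two measures, a randomized polynomial-time algorithm returns a subgroup $q$ of support $\alpha$ with at most one fractional atom. With probability at least $0.99$ it satisfies, respectively,*

$$d_\chi(q)\ge(\rho(\alpha)-\varepsilon)\,\mathrm{OPT}_\chi(\alpha),\qquad d_{\rm KL}(q)\ge(\rho(\alpha)/2-\varepsilon)\,\mathrm{OPT}_{\rm KL}(\alpha).$$

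**What cannot be achieved.** The converse, proved in Appendix B, also covers algorithms that may return a smaller subgroup than requested.

**Theorem 3.3 (Main Result: Hardness at Every Support Threshold).** *Fix a rational $\alpha\in(0,1)$, a number $\beta\in(0,\alpha]$, and $\varepsilon,\delta\in(0,1)$. For either measure, given a $\delta$-weak instance and a rational $\lambda>0$, it is NP-hard to distinguish*

$$\mathrm{OPT}(\alpha)\ge\lambda\qquad\text{from}\qquad\mathrm{OPT}(\beta)\le\left(\frac{\alpha}{1-\alpha}\cdot\frac{I(\beta)^2}{\beta^2}+\varepsilon\right)\lambda,$$

*provided the factor in parentheses is below one. In particular, taking $\beta=\alpha$, approximating $\mathrm{OPT}(\alpha)$ within $\rho(\alpha)+\varepsilon$ is NP-hard.*

The two theorems and (1) immediately give the following.

**Corollary 3.4 (The Approximation Threshold).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every rational $\alpha\in(0,1)$, the supremum of the ratios achievable in randomized polynomial time*

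1. *equals $\rho(\alpha)$ for $\chi^2$;*
2. *lies in $[\rho(\alpha)/2,\ \rho(\alpha)]$ for KL;*
3. *lies in $[\frac{1-\delta}{1+\delta}\rho(\alpha),\ \rho(\alpha)]$ for KL on $\delta$-weak instances.*

Lowering the support helps remarkably little. For a standard Gaussian $G$ we have $I(\beta)/\beta=\mathbb E[G\mid G\ge t_\beta]$. Jensen's inequality gives $\exp(sI(\beta)/\beta)\le\exp(s^2/2)/\beta$ for all $s$, and hence

$$I(\beta)\le\beta\sqrt{2\ln(1/\beta)}.\tag{2}$$

To guarantee a fixed fraction of $\mathrm{OPT}(\alpha)$ for small $\alpha$, an efficient algorithm must therefore be allowed support as small as $\exp(-\Omega(1/\alpha))$.

**Support-weighted scores.** Many methods multiply the deviation by a power of the support [3, 4]. Under a minimum support constraint, this does not restore a constant-factor guarantee.

**Theorem 3.5 (Hardness of Weighted Scores).** *For every $\varepsilon>0$ there is a rational $\alpha\in(0,1)$ such that, for either measure and every fixed $\gamma\in[0,1]$, it is NP-hard to approximate*

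$$\max\{\langle\pi,q\rangle^\gamma d(q):\langle\pi,q\rangle\ge\alpha\}$$

*within a factor $\varepsilon$.*

**Remark 3.6 (Rule Languages).** In our reductions, the good subgroup is a union of whole atoms, while the upper bound holds for all subgroups. If the features are the indicators of the atoms, a union of atoms is a single conjunction, namely the one excluding all other atoms. The hardness results thus apply equally to single rules, unions of rules, and arbitrary sets.

## 4 Approximating the optimal subgroup given any support threshold

The algorithm first computes a mean and a covariance that imitate a random optimal subgroup. It then rounds a Gaussian vector with that covariance.

**Step 1: Computing a weakly correlated relaxed subgroup.** We replace $q$ and $qq^\top$ by a pair $(\mu,M)$ in the compact convex set $\mathcal K$ defined by

$$\langle\pi,\mu\rangle=\alpha,\qquad\pi^\top M\pi=\alpha^2,\qquad M\succeq\mu\mu^\top,\qquad M_{ii}\le\mu_i\ \ (i\in[m]).$$

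The surrogates for $w_y$ and $w_y^2$ are

$$a_y=\frac1\alpha\sum_iP(i\mid y)\mu_i,\qquad e_y=\frac1{\alpha^2}\sum_{i,j}P(i\mid y)P(j\mid y)M_{ij}.$$

The relaxed objective is $\mathrm{Val}(\mu,M)=\sum_yP(y)\Psi(a_y,e_y)$, where

$$\Psi_\chi(a,e)=e-2a+1,\qquad\Psi_{\rm KL}(a,e)=a\ln(e/a)-a+1,$$

and $\Psi_{\rm KL}(0,e)=1$. Both functions are concave and satisfy $\Psi(w,w^2)=f(w)$.

For any fixed integer $r$, Lemma A.2 finds in polynomial time a pair in $\mathcal K$ whose covariance $\Sigma=M-\mu\mu^\top$ satisfies

$$\mathrm{Val}(\mu,M)\ge(1-1/r)\,\mathrm{OPT}(\alpha),\qquad\sum_{i,j}\pi_i\pi_j\Sigma_{ij}^2\le2/r.\tag{3}$$

**Step 2: Choosing between two roundings.** One rounding includes atom $i$ with probability $\mu_i$. It preserves the mean, but captures little of the covariance when $\mu_i$ is near $0$ or $1$. Another includes every atom with probability $\alpha$. It captures the covariance, but loses the mean. We choose the first with probability

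$$b=\frac{I(\alpha)(1-2\alpha)}{2t_\alpha\,\alpha(1-\alpha)},$$

interpreted as $2/\pi$ at $\alpha=1/2$. Write $c=\sqrt{\rho(\alpha)}$ and $\bar\alpha=\min(\alpha,1-\alpha)$.

**Algorithm 1 (Mixed Gaussian Rounding).** The parameters are a small $\eta>0$ and a large $r$, depending only on $\alpha$ and $\varepsilon$.

1. Compute $(\mu,M)$ satisfying (3), and vectors $v_i$ with $\langle v_i,v_j\rangle=\Sigma_{ij}$.
2. Independently draw a standard Gaussian vector $g$ and a single coin $J\sim\mathrm{Bernoulli}(b)$. Set $\theta_i=\alpha+J(\mu_i-\alpha)$.
3. Set
$$\kappa_i=\frac{c\,|v_i|}{bI(\mu_i)+(1-b)I(\alpha)},\qquad\hat q_i=\theta_i+\kappa_i\Big(\mathbf 1\big[\langle v_i,g\rangle\ge|v_i|t_{\theta_i}\big]-\theta_i\Big),$$
with $\hat q_i=\theta_i$ when $v_i=0$.
4. If $|\langle\pi,\hat q\rangle-\alpha|\le\eta\bar\alpha$, set $\tilde q_i=\alpha+(1-\eta)(\hat q_i-\langle\pi,\hat q\rangle)$. Otherwise set $\tilde q\equiv\alpha$.
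5. Repeat lines 2–4 a total of $\lceil10/\varepsilon\rceil$ times, and keep the best $\tilde q$.
6. While two atoms are fractional, move mass between them at constant support to the better endpoint of the feasible segment.

Line 6 is the exchange step of [1]. The deviation is convex along each segment, so it never decreases, and each move removes a fractional atom.

## 5 Conclusion

We determined how much of the deviation-support Pareto front can be recovered efficiently. At every support level, the answer is governed by the loss from thresholding a Gaussian variable. It is exactly $\rho(\alpha)$ for $\chi^2$, and between $\rho(\alpha)/2$ and $\rho(\alpha)$ for KL.

**Limitations and future work.** We do not close the factor of two for KL on unrestricted instances. The degree of the polynomial running time depends on $\alpha$ and $\varepsilon$, and we have not evaluated the algorithm empirically. The hard instances have many target values and inverse-polynomial deviations. They do not exclude better guarantees for targets with few values, or guarantees with additive error.

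## A Proof of the approximation guarantee

Throughout, $\rho=\rho(\alpha)$, $\mathrm{OPT}=\mathrm{OPT}(\alpha)$, and $\mathbb E_y$ averages over $y\sim P(Y)$. If the table is a product distribution, every subgroup is optimal. Otherwise $\mathrm{OPT}\ge2^{-\mathrm{poly}}$ in the input length. As is customary, we suppress the exponentially smaller numerical errors from solving convex programs and sampling Gaussians.

**Lemma A.1 (Mixing Inequality).** *We have $\rho\le b<1$, and for every $\mu\in[0,1]$,*

$$bI(\mu)+(1-b)I(\alpha)\ge c\,\sigma(\mu).$$

*Proof.* By symmetry, assume $\alpha,\mu\le1/2$. Define the continuous function $\Gamma$ on $[0,1/2]$ by $I(\mu)=\Gamma(\sigma(\mu))$. We first show that $\Gamma$ is strictly convex.

For $0<\mu<1/2$, put $t=t_\mu$ and $x=1-2\mu=\Pr[|G|\le t]$. Since $I'(\mu)=t$ and $\sigma'(\mu)=x/(2\sigma(\mu))$,

$$\Gamma'(\sigma(\mu))=\frac{2t\sigma(\mu)}x=\frac{t\sqrt{1-x^2}}x.$$

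The logarithmic derivative of this expression in $t$ is

$$\frac1t-\frac{2\varphi(t)}{x(1-x^2)}.$$

We have $x<2\varphi(0)t$. The square $[-t,t]^2$ contains the disc of radius $t$, so comparing Gaussian measures gives $1-x^2\le\exp(-t^2/2)$. Hence $x(1-x^2)<2t\varphi(t)$, and the logarithmic derivative is negative. Since $t$ decreases as $\sigma$ increases, $\Gamma$ is strictly convex. Its derivative extends continuously to $\Gamma'(1/2)=\sqrt{\pi/2}$.

By definition, $b=c/\Gamma'(\sigma(\alpha))$. Strict convexity and $\Gamma(0)=0$ give $\Gamma'(\sigma(\alpha))>I(\alpha)/\sigma(\alpha)=c$, so $b<1$. For $\alpha<1/2$,

$$\frac\rho b=\frac{2t_\alpha\varphi(t_\alpha)}{1-2\alpha}\le1,$$

because $1-2\alpha=2\int_0^{t_\alpha}\varphi$. At $\alpha=1/2$ we have $b=\rho$.

Finally, the tangent to $\Gamma$ at $\sigma(\alpha)$ gives $I(\mu)\ge I(\alpha)+(c/b)(\sigma(\mu)-\sigma(\alpha))$. Multiply by $b$ and use $c\sigma(\alpha)=I(\alpha)$. ∎

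**Lemma A.2 (Conditioning).** *For fixed $r$, a pair in $\mathcal K$ satisfying (3) can be found in polynomial time.*

*Proof.* Fix $\lambda$. Consider the tree of sequences $s$ of at most $r$ pairs from $[m]\times\{0,1\}$. For each node, introduce a variable $p_s\cdot(1,\mu^s,M^s)$ in the closed convex cone given by

$$p_s\ge0,\qquad(\mu^s,M^s)\in\mathcal K,\qquad\mathrm{Val}(\mu^s,M^s)\ge\lambda.$$

Require $p_\emptyset=1$. For each non-leaf node $s$ and each $i$, require of the children $s_1=s(i,1)$ and $s_0=s(i,0)$ that

$$p_{s_1}(1,\mu^{s_1})=p_s(\mu_i^s,M^s_{\cdot i}),\qquad p_{s_0}(1,\mu^{s_0})=p_s(1-\mu^s_i,\ \mu^s-M^s_{\cdot i}).$$

These equations are linear in the cone variables, so this is a convex program of polynomial size. It is feasible for $\lambda\le\mathrm{OPT}$. Indeed, take an optimal $q$ of support $\alpha$, put $(q,qq^\top)$ at every node, and let $p_s$ be the corresponding product of factors $q_i$ and $1-q_i$. Bisection therefore finds a solution with $\lambda\ge(1-1/r)\mathrm{OPT}$.

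Walk down from the root as follows. At $s$, draw $i\sim\pi$, then move to $s_1$ with probability $\mu_i^s$ and to $s_0$ otherwise. The mean changes by $\Sigma^s_{\cdot i}/\mu^s_i$ or by $-\Sigma^s_{\cdot i}/(1-\mu^s_i)$, respectively. If $\mu_i^s\in\{0,1\}$, then $\Sigma^s_{\cdot i}=0$ and the mean does not change.

Thus the means form a martingale. In one step, the potential $\sum_j\pi_j(\mu^s_j)^2\in[0,1]$ increases in expectation by at least

$$C_s=\sum_{i,j}\pi_i\pi_j(\Sigma^s_{ij})^2.$$

The expected sum of $C_s$ over the $r$ non-leaf nodes visited is therefore at most $1$.

Given the $r$ sampled indices, each of the $2^r$ possible leaves $s$ is reached with probability $p_s$. So with probability at least $1/2$, every visited node has $p_s\ge2^{-r-1}$. Some such node has $C_s\le2/r$, and we find it by inspecting the tree. The lower bound on $p_s$ ensures that normalizing amplifies numerical errors only by a constant. ∎

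*Proof of Theorem 3.2.* Below, $C$ denotes constants depending only on $\alpha$ and $\eta$.

**Step 1: Feasibility and moments.** The constraints of $\mathcal K$ give $|v_i|\le\sigma(\mu_i)$ and $\sum_i\pi_iv_i=0$. By Lemma A.1, $\kappa_i\in[0,1]$, so $\hat q\in[0,1]^m$. When the test in line 4 passes,

$$-(1+\eta)\alpha\le\hat q_i-\langle\pi,\hat q\rangle\le(1+\eta)(1-\alpha).$$

Hence $\tilde q$ always lies in $[0,1]^m$ and has support $\alpha$. Since $\mathbb E[G\,\mathbf 1[G\ge t_\theta]]=I(\theta)$, the choice of $\kappa_i$ gives

$$\mathbb E[\hat q_i\mid J]=\alpha+J(\mu_i-\alpha),\qquad\mathbb E[\hat q_i\,g]=c\,v_i.\tag{4}$$

Let $\mathcal F$ be the event that the test fails. Given $J$, the support of $\hat q$ has mean $\alpha$. By the Hermite expansion, the covariance of threshold indicators of two jointly Gaussian variables is at most the absolute value of the Gaussians' correlation. Together with $\kappa_i\le C|v_i|$ and (3), this gives

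$$\operatorname{Var}(\langle\pi,\hat q\rangle\mid J)\le C\sum_{i,j}\pi_i\pi_j|\Sigma_{ij}|\le C/\sqrt r.$$

Chebyshev's inequality yields $\Pr[\mathcal F]\le C/\sqrt r$.

**Step 2: Centering.** Define the linear functionals

$$u_y(q)=\frac1\alpha\Big(\sum_iP(i\mid y)q_i-\langle\pi,q\rangle\Big).$$

They vanish on constants, and $d(q)=\mathbb E_yf(1+u_y(q))$ when $q$ has support $\alpha$. Both choices of $f$ satisfy

$$f(w)\ge\alpha(w-1)^2/2\qquad(0\le w\le1/\alpha).\tag{5}$$

For any $q\in[0,1]^m$, the vector $\alpha+\bar\alpha(q-\langle\pi,q\rangle)$ is a subgroup of support $\alpha$. Applying (5) to it gives

$$\mathbb E_y\,u_y(q)^2\le C\,\mathrm{OPT}\qquad\text{for all }q\in[0,1]^m.\tag{6}$$

Put $U_y=(1-\eta)u_y(\hat q)$, so that $u_y(\tilde q)=U_y(1-\mathbf 1_{\mathcal F})$. Now fix $y$ and drop it from the notation. Let

$$\Delta=a-1\in[-1,1/\alpha-1],\qquad V=\frac1\alpha\sum_iP(i\mid y)v_i,\qquad s=|V|\le1/\alpha.$$

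Then $e=a^2+s^2$. Let $G=\langle V,g\rangle/s$, using any unit direction if $s=0$. With $\Delta'=(1-\eta)\Delta$ and $s'=(1-\eta)s$, equation (4) gives

$$\mathbb E[U\mid J]=J\Delta',\qquad\mathbb E[UG]=cs'.\tag{7}$$

**Step 3: A lower bound from test functions.** For $u\ge-1$ and real $\Lambda$,

$$f(1+u)\ge\Lambda u-f^*(\Lambda),\tag{8}$$

where $f^*(\Lambda)=\Lambda^2/4$ for $\chi^2$ and $f^*(\Lambda)=\exp(\Lambda)-1-\Lambda$ for KL. We choose a random $\Lambda$ and compute $Z_y=\mathbb E[\Lambda U-f^*(\Lambda)]$ from (7).

For $\chi^2$, take $\Lambda=2(J\Delta'+cs'G)$. Then

$$Z_y=b\Delta'^2+\rho s'^2.$$

For KL, take $\Lambda=\ln(1+J\Delta')+\ell G-\ell^2/2$ with $\ell=cs'/(1+b\Delta')$. Then $\mathbb E\exp(\Lambda)=1+b\Delta'$ and

$$\mathbb E[\Lambda(1+U)]=b(1+\Delta')\ln(1+\Delta')+\ell cs'-\tfrac12\ell^2(1+b\Delta').$$

Therefore

$$Z_y=b\,f(1+\Delta')+\frac{\rho s'^2}{2(1+b\Delta')}.$$

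In both cases $\mathbb E\Lambda^2\le C(\Delta'^2+s'^2)\le CZ_y$. Here we use $\eta\le1+\Delta'\le1/\alpha$, $s'\le1/\alpha$, and (5).

Put $Z=\mathbb E_yZ_y$. By (8), Cauchy–Schwarz and (6),

$$\begin{aligned}\mathbb E\,d(\tilde q)&\ge Z-\mathbb E_y\mathbb E[\Lambda_yU_y\mathbf 1_{\mathcal F}]\\&\ge Z-C\sqrt{Z\cdot\Pr[\mathcal F]\cdot\mathrm{OPT}}\\&\ge(1-\eta)Z-C\,\mathrm{OPT}/\sqrt r.\end{aligned}\tag{9}$$

**Step 4: Comparison with the relaxation.** For $\chi^2$ we have $\Psi=\Delta^2+s^2$. Since $b\ge\rho$, it follows that $Z\ge(1-\eta)^2\rho\,\mathrm{Val}$.

For KL, we claim

$$\Psi\le2f(1+\Delta)+\frac{s^2}{1+b\Delta}.\tag{10}$$

If $\Delta\ge0$, then $\Psi=f(a)+a\ln(1+s^2/a^2)\le f(a)+s^2/a$, and $a\ge1+b\Delta$. If $\Delta<0$, then $a\ln(e/a)\le e-a$ gives $\Psi\le\Delta^2+s^2$. In this case $\Delta^2\le2f(1+\Delta)$ and $0<1+b\Delta\le1$. This proves (10).

The functions $f(1+\Delta)/\Delta^2$, extended by $1/2$ at zero, and $1+b\Delta$ are continuous and positive on $[-1,1/\alpha-1]$. So replacing $(\Delta,s)$ by $(\Delta',s')$ changes the right side of (10) by a factor $1+o(1)$, uniformly as $\eta\to0$. With $b\ge\rho$, we obtain $Z\ge(1-o(1))(\rho/2)\,\mathrm{Val}$.

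Let $\rho_*=\rho$ for $\chi^2$ and $\rho_*=\rho/2$ for KL. Choose $\eta$ small and then $r$ large. By (3) and (9), $\mathbb E\,d(\tilde q)\ge(\rho_*-\varepsilon/2)\mathrm{OPT}$. Since $d(\tilde q)\le\mathrm{OPT}$ always, each trial reaches $(\rho_*-\varepsilon)\mathrm{OPT}$ with probability at least $\varepsilon/2$. All trials fail with probability at most $\exp(-5)<0.01$. ∎

## B NP-hardness of exceeding the threshold

We construct a space of vectors divided into blocks. In a YES instance, some vector is a standard basis vector in every block. In a NO instance, every unit vector has small entries *and norm at most about one* in almost every block. The second property is the main difficulty. Without it, a vector could concentrate on a small fraction of the blocks and so correlate with a small subgroup.

### Step 1: The source problem

A Smooth Label Cover instance consists of a regular graph $(V,E)$ and maps $p_{ev}:[R]\to[R']$ for each edge $e$ and endpoint $v$. A labeling $w:V\to[R]$ satisfies $e=\{v,v'\}$ if $p_{ev}(w(v))=p_{ev'}(w(v'))$.

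We use the following theorem ([17]; see [10, Theorem 2.1]). For all $\zeta,\gamma_0>0$ there are constants $R,R'$, and a constant $D$ depending only on $\zeta$, for which it is NP-hard to distinguish these cases:

- **YES:** some labeling satisfies every edge.
- **NO:** every labeling satisfies less than a $\zeta$ fraction of the edges.

Moreover, the instances have three properties:

- Every fiber $p_{ev}^{-1}(j)$ has at most $D$ elements.
- For each $v$ and $a\ne a'$, we have $\Pr_{e\ni v}[p_{ev}(a)=p_{ev}(a')]\le\gamma_0$.
- Every set containing a $\tau$ fraction of the vertices spans at least a $\tau^2/2$ fraction of the edges.

Call a function $x$ from $V\times[R]$ to a Euclidean space *consistent* if, for every edge $e=\{v,v'\}$ and every $j$,

$$\sum_{a\in p_{ev}^{-1}(j)}x(v,a)=\sum_{a\in p_{ev'}^{-1}(j)}x(v',a).$$

**Lemma B.1 (Decoding).** *For every $\tau\in(0,1)$ there are $\zeta,\gamma_0>0$ with the following property. In a NO instance, for every consistent $x$ in any dimension, the set*

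$$V_0=\Big\{v:\sum_a|x(v,a)|^2\le1/\tau,\ \ \max_a|x(v,a)|^2>\tau\Big\}$$

*has size at most $\tau|V|$.*

*Proof.* Take $\zeta=\tau^6/64$, which fixes $D$. Choose $\gamma_0$ so that $\gamma_0(16D^2/\tau^2)^2\le\tau^2/4$. Suppose $|V_0|>\tau|V|$. For $v\in V_0$, put

$$A_v=\{a:|x(v,a)|\ge\sqrt\tau/2\},\qquad A'_v=\{a:|x(v,a)|\ge\sqrt\tau/(4D)\}.$$

Then $|A_v|\le4/\tau^2$ and $|A'_v|\le16D^2/\tau^2$. The set $V_0$ spans at least a $\tau^2/2$ fraction of the edges. By a union bound over pairs of labels, at least a $\tau^2/4$ fraction of all edges lie inside $V_0$ and have $p_{ev}$ injective on $A'_v$ at both endpoints.

Take such an edge $e=\{v,v'\}$ and a label $a$ with $|x(v,a)|>\sqrt\tau$. Let $j=p_{ev}(a)$. The other labels in this fiber lie outside $A'_v$, so the fiber sum has norm at least $3\sqrt\tau/4$. The fiber of $j$ at $v'$ has the same sum. It contains at most one label of $A'_{v'}$, and its labels outside $A'_{v'}$ contribute norm at most $\sqrt\tau/4$. Hence it contains a label of $A_{v'}$.

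Labeling each $v\in V_0$ uniformly from $A_v$ therefore satisfies, in expectation, at least a $(\tau^2/4)(\tau^2/4)^2=\zeta$ fraction of the edges. This is a contradiction. ∎

### Step 2: Control the block norms

**Proposition B.2 (Blocks of Bounded Norm).** *For every $\eta\in(0,1)$, there are parameters $\zeta,\gamma_0$ and a polynomial-time reduction from Smooth Label Cover with the following output: a finite rational probability space $\mathcal B$, a set $A$ of constant size, and a rational basis of a linear space $\mathcal W$ of maps $\xi:\mathcal B\to\mathbb R^A$. With $\|\xi\|^2=\mathbb E_B|\xi_B|_2^2$, it satisfies:*

- ***YES:*** *some $\xi\in\mathcal W$ has $\xi_B$ equal to a standard basis vector for every $B$.*
- ***NO:*** *every $\xi\in\mathcal W$ with $\|\xi\|=1$ has*

$$\Pr_B\big[\,|\xi_B|_2^2\le1+\eta\ \text{ and }\ |\xi_B|_\infty\le\eta\,\big]\ge1-\eta.$$

*Proof.* Set

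$$L=\lceil42/\eta^3\rceil,\qquad n=L^{2L},\qquad\tau=1/n,\qquad K_j=L^{2j-1},\qquad T_j=L^{2j}.$$

Take $\zeta,\gamma_0$ from Lemma B.1 for this $\tau$. All these quantities are constants.

**Construction.** Let $A=[R]^n$. Let $\mathcal U$ be the space of functions $x:V^n\times A\to\mathbb R$ that are consistent in each pair $(v_i,a_i)$ when all other arguments are fixed. Write

$$\nu(\mathbf v)=\sum_{\mathbf a}x(\mathbf v,\mathbf a)^2,\qquad\nu_i(\mathbf v,a)=\sum_{\mathbf a:\,a_i=a}x(\mathbf v,\mathbf a)^2.$$

A random block $B$ consists of:

1. a uniform position $i\in[n]$ and an independent uniform scale $j\in[L]$;
2. tuples $\mathbf v^1,\dots,\mathbf v^{K_j}\in V^n$ that share one uniform vertex in position $i$ and are otherwise independent and uniform;
3. an independent uniformly random function $h:[R]\to[K_j]$.

Let $\mathcal W$ be the image of $\mathcal U$ under the linear map $x\mapsto\xi$ given by

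$$\xi_B(\mathbf a)=x\big(\mathbf v^{h(a_i)},\mathbf a\big).\tag{11}$$

In words, the label of the shared vertex decides which tuple is read. There are polynomially many blocks, and a basis of $\mathcal W$ is found by Gaussian elimination. By (11),

$$|\xi_B|_2^2=\sum_{a\in[R]}\nu_i\big(\mathbf v^{h(a)},a\big).\tag{12}$$

Given $i,j,h$, each tuple is uniform on $V^n$. Hence $\|\xi\|^2=\mathbb E_{\mathbf v}\nu(\mathbf v)$.

**YES case.** For a satisfying labeling $w$, the function $x(\mathbf v,\mathbf a)=\prod_l\mathbf 1[a_l=w(v_l)]$ lies in $\mathcal U$. For (11) to be nonzero, $a_i$ must be the label of the shared vertex. This fixes the tuple $\mathbf v^{h(a_i)}$, which in turn fixes all of $\mathbf a$. So exactly one entry of $\xi_B$ equals $1$, and the others vanish.

**NO case.** Suppose $\mathbb E\nu=1$. Call $\mathbf v$ *$i$-heavy* if $\max_a\nu_i(\mathbf v,a)>\tau$. Fix the vertices outside position $i$. Then $x$ is a consistent function of $(v_i,a_i)$ with values in $\mathbb R^{[R]^{n-1}}$ and squared norms $\nu_i(\mathbf v,a_i)$. Lemma B.1 and Markov's inequality give

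$$\Pr[\mathbf v\text{ is }i\text{-heavy}]\le\tau+\Pr[\nu>1/\tau]\le2\tau.$$

We now exclude five events.

*(a) Some sampled tuple is $i$-heavy.* Given $i,j$, this has probability at most $2K_j\tau\le2/L$.

*(b) Some sampled tuple has $\nu>T_j$.* Given $i,j$, this has probability at most $K_j/T_j=1/L$.

*(c) The average of $\nu\,\mathbf 1[T_{j-1}<\nu\le T_j]$ over the sampled tuples exceeds $\eta/3$.* The $L$ intervals are disjoint and $j$ is uniform, so this average has expectation at most $1/L$. The probability is at most $3/(\eta L)$.

*(d) The average of $\nu^-=\nu\,\mathbf 1[\nu\le T_{j-1}]$ over the sampled tuples exceeds $1+\eta/3$.* Fix $j$. Then $\mathbb E\nu^-\le1$ and $\operatorname{Var}\nu^-\le T_{j-1}$. Given $i$, the tuples are independent conditional on the shared vertex. So the variance of the average is at most

$$\operatorname{Var}\big(\mathbb E[\nu^-\mid v_i]\big)+T_{j-1}/K_j.$$

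The centered functions $\mathbb E[\nu^-\mid v_i]-\mathbb E\nu^-$ are projections of $\nu^--\mathbb E\nu^-$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $T_{j-1}$. Averaged over $i$, the displayed bound is at most $T_{j-1}/n+T_{j-1}/K_j\le2/L$. By Chebyshev's inequality, the probability is at most $18/(\eta^2L)$.

Events (a)–(d) do not depend on $h$. Outside them, $\bar\nu=K_j^{-1}\sum_l\nu(\mathbf v^l)$ is at most $1+2\eta/3$.

*(e) None of (a)–(d) occurs, but $|\xi_B|_2^2>1+\eta$.* Condition on everything except $h$. Then (12) is a sum of independent terms in $[0,\tau]$ with total mean $\bar\nu$. Its variance is at most $\tau\bar\nu\le2/L$. The probability is at most $18/(\eta^2L)$.

The five probabilities sum to at most $42/(\eta^2L)\le\eta$. Outside these events, $|\xi_B|_2^2\le1+\eta$. Since (a) does not occur, also $|\xi_B|_\infty\le\sqrt\tau\le\eta$. ∎

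### Step 3: Pass from blocks to atoms

For rational $\alpha\in(0,1)$, let $\Omega_\alpha=\mathcal B\times\{0,1\}^A$. The bits $z_a$ are independent $\mathrm{Bernoulli}(\alpha)$ variables, independent of the block. Define

$$F_\xi(B,z)=\sum_{a\in A}\xi_B(a)(z_a-\alpha).$$

This function has mean zero and $L^2$ norm $\sigma(\alpha)\|\xi\|$. In the YES case, some unit $\xi\in\mathcal W$ gives $F_\xi=\mathbf 1_Q-\alpha$ for a set $Q$ of probability $\alpha$.

**Lemma B.3 (Gaussian Bound).** *Fix $\alpha$ and $\varepsilon'>0$, and let $\eta$ be sufficiently small. In the NO case, every unit $\xi\in\mathcal W$ and every $q:\Omega_\alpha\to[0,1]$ satisfy*

$$\mathbb E[qF_\xi]\le\sigma(\alpha)\big(I(\mathbb Eq)+\varepsilon'\big).$$

*Proof.* Put $F=F_\xi/\sigma(\alpha)$ and $\beta=\mathbb Eq$. By Cauchy–Schwarz, $\mathbb E[qF]\le\sqrt{\operatorname{Var}q}\le\sigma(\beta)$. We may thus assume $\sigma(\beta)>\varepsilon'$, so that $t=t_\beta$ is bounded in terms of $\varepsilon'$. Pointwise,

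$$qF\le tq+(F-t)_+.$$

We use the mean central limit theorem [20]. For independent centered variables $X_a$ of total variance $s^2>0$, and every 1-Lipschitz function $\psi$, it states that

$$\Big|\mathbb E\psi\Big(\sum_aX_a\Big)-\mathbb E\psi(sG)\Big|\le s^{-2}\sum_a\mathbb E|X_a|^3.$$

Consider a block satisfying both bounds in Proposition B.2, and take $X_a=\xi_B(a)(z_a-\alpha)/\sigma(\alpha)$. Then $s\le1+\eta$ and $|X_a|\le\eta/\sigma(\alpha)$, so the right side is at most $\eta/\sigma(\alpha)$. The function $s\mapsto\mathbb E(sG-t)_+$ is nondecreasing and 1-Lipschitz on $[0,\infty)$. Therefore

$$\mathbb E_z(F-t)_+\le\mathbb E(G-t)_++\eta+\eta/\sigma(\alpha),$$

and this also holds when $s=0$.

The remaining blocks have probability at most $\eta$. By Cauchy–Schwarz, they contribute at most $\sqrt\eta+|t|\eta$ to $\mathbb E(F-t)_+$. Finally, $t\beta+\mathbb E(G-t)_+=\varphi(t)=I(\beta)$. For small $\eta$, the errors total at most $\varepsilon'$. ∎

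### Step 4: Build the table and compute the deviation

Let $(\Omega,\pi)$ be a finite rational probability space with positive weights. Let $H$ be a space of mean-zero functions on it, given by a rational basis. Write the orthogonal projection onto $H$ in $L^2(\pi)$ as

$$(\Pi q)(y)=\sum_i\pi_i\Pi(y,i)q_i.$$

The kernel $\Pi(y,i)$ is symmetric, rational, and computable in polynomial time. It satisfies $\sum_i\pi_i\Pi(y,i)=0$ and $|\Pi(y,i)|\le1/\min_i\pi_i$.

Take both the atoms and the target values to be $\Omega$. With $\omega=\delta\min_i\pi_i$ and $\delta$ rational, define

$$P(i,y)=\pi_i\pi_y\big(1+\omega\,\Pi(y,i)\big).$$

This is a $\delta$-weak probability table with both marginals equal to $\pi$. Its likelihood ratios are $w_y(q)=1+\omega(\Pi q)(y)/\mathbb Eq$. Hence

$$d_\chi(q)=\frac{\omega^2\|\Pi q\|^2}{(\mathbb Eq)^2},\qquad\|\Pi q\|=\max_{F\in H,\ \|F\|\le1}\mathbb E[qF].\tag{13}$$

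*Proof of Theorem 3.3.* Take $\Omega=\Omega_\alpha$ and $H=\{F_\xi:\xi\in\mathcal W\}$.

In the YES case, $\Pi\mathbf 1_Q=\mathbf 1_Q-\alpha$. By (13),

$$\mathrm{OPT}_\chi(\alpha)\ge\omega^2\,\frac{1-\alpha}\alpha=:\lambda.$$

In the NO case, $\mathrm{OPT}_\chi(\beta)$ is attained at support exactly $\beta$. Lemma B.3 and (13) give

$$\mathrm{OPT}_\chi(\beta)\le\omega^2\,\frac{(I(\beta)+\varepsilon')^2}{\beta^2}.$$

Choosing $\varepsilon'$ small proves the claim for $\chi^2$. For KL, use the threshold $\lambda/(2+2\delta)$. By (1), the ratio grows by at most a factor $(1+\delta)/(1-\delta)$. We may decrease $\delta$ freely, which completes the proof. ∎

### Step 5: Weighted scores

*Proof of Theorem 3.5.* We use the same space $\mathcal W$ at several biases simultaneously. Fix a large integer $N$. For $j\in[N]$, put

$$\alpha_j=4^{-j},\qquad\sigma_j=\sigma(\alpha_j),\qquad p_j=c_0/\sigma_j^2,$$

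where $c_0$ makes $\sum_jp_j=1$. Then $p_{j+1}\ge3p_j$. Set $\alpha=\sum_jp_j\alpha_j$, which is a rational constant with $\alpha\le2Nc_0$.

Let $\Omega$ be the disjoint union of the spaces $\Omega_{\alpha_j}$, with weights $p_j$. Let $H$ consist of the functions $F$ that equal $F_\xi$ on every $\Omega_{\alpha_j}$, for one common $\xi\in\mathcal W$. Then $\|F\|^2=Nc_0\|\xi\|^2$. Build the table of Step 4 with $\delta=1/2$.

In the YES case, there are a unit $\xi$ and a set $Q$ of probability $\alpha$ such that $F=\mathbf 1_Q-\alpha_j$ on each $\Omega_{\alpha_j}$. Thus $\mathbb E[\mathbf 1_QF]=Nc_0$, and $\|\Pi\mathbf 1_Q\|^2\ge Nc_0\ge\alpha/2$. By (13),

$$\alpha^\gamma d_\chi(\mathbf 1_Q)\ge\tfrac12\,\omega^2\alpha^{\gamma-1}.$$

For the NO case, choose $\eta$ so that Lemma B.3 holds for every $\alpha_j$ with $\varepsilon'=\sqrt{c_0\alpha}$. Let $q$ have support $\beta\ge\alpha$. Its mean $\beta_j$ on $\Omega_{\alpha_j}$ is at most $\min(1,\beta/p_j)$. By (2), $I(u)\le2u^{3/4}$ on $[0,1]$. So for every unit $\xi$,

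$$\begin{aligned}\mathbb E[qF]&\le\sum_jp_j\sigma_jI(\beta_j)+\varepsilon'\\&\le2\sqrt{c_0\beta}\sum_j\min\big\{(p_j/\beta)^{1/2},(\beta/p_j)^{1/4}\big\}+\sqrt{c_0\beta}.\end{aligned}$$

Since $p_{j+1}\ge3p_j$, the sum is at most $2/(1-3^{-1/4})<9$. Hence $\mathbb E[qF]\le19\sqrt{c_0\beta}$, and so $\|\Pi q\|^2\le361\beta/N$. As $\gamma\le1$ and $\beta\ge\alpha$,

$$\beta^\gamma d_\chi(q)\le\frac{361}N\,\omega^2\alpha^{\gamma-1}.$$

The ratio between the two cases is at most $722/N$ for $\chi^2$. By (1), it is at most three times this for KL. Taking $N>2166/\varepsilon$ proves the theorem. ∎
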